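# Halpern-type iterative methods without a common solution: divergence and universality in Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Cheng proved that a Halpern-type method for a relatively nonexpansive mapping and a maximal monotone operator converges strongly in a uniformly convex and uniformly smooth Banach space, provided that a common solution exists. We show that a fixed point of the composite mapping is not enough, even when the method reduces to two generalized projections.

Suppose that the space has a non-Euclidean three-dimensional subspace whose norm is $C^2$ on some nonempty open set. For any admissible weights, we construct a line and a compact convex set for which the method converges linearly without its anchor, but clusters at every point of an arc for an open set of anchors. In $\ell_p^{2m+1}$, where $1<p<\infty$ and $p\ne2$, the method for two suitable compact convex sets reproduces exactly the Halpern-Mann iteration of any Lipschitz self-mapping of a compact convex subset of $\mathbb R^m$. This gives a superpolynomial lower bound in infinite-dimensional $L_p$ for deterministic methods that seek an approximate fixed point of the composition and evaluate the second projection only on the first set.

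**MSC:** 47H05; 47H09; 47J25; 46C15

**Keywords:** Halpern-type iterative method; generalized projection; inconsistent problem; characterization of Hilbert spaces; lower bound

## 1 Introduction

Let $E$ be a real, uniformly convex and uniformly smooth Banach space with normalized duality mapping $J$, and put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
The generalized projection $\Pi_Cq$ of $q\in E$ onto a nonempty closed convex set $C$ is the minimizer of $\phi(\cdot,q)$ over $C$. A mapping $T$ with $\operatorname{Fix}(T)\neq\emptyset$ is relatively nonexpansive if $\phi(z,Tx)\le\phi(z,x)$ whenever $z\in\operatorname{Fix}(T)$, and if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x\in\operatorname{Fix}(T)$.

Nilsrakoo and Saejung [1] and Aoyama, Kimura and Kohsaka [2] proved Halpern-type convergence theorems for such mappings. Chuang, Lin and Takahashi [3] allowed perturbed anchors in Hilbert spaces. For a maximal monotone operator $A$, Wu and Cheng [4] studied the method
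$$x_n=(J+r_nA)^{-1}Jq_n,\qquad Jq_{n+1}=\alpha_nJu_n+(1-\alpha_n)\bigl(\beta_nJx_n+(1-\beta_n)JTx_n\bigr),\tag{1.1}$$
where $\alpha_n,\beta_n\in(0,1)$ and

- (c1) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- (c2) $\liminf_n\beta_n(1-\beta_n)>0$;
- (c3) $u_n\to u$;
- (c4) $\inf_n r_n>0$.

They proved strong convergence when $\operatorname{Fix}(T)\cap A^{-1}0\ne\emptyset$. The recent convergence rates of Barros *et al.* [5] for Halpern iterations also assume a common solution.

We ask how far this assumption can be weakened. The basic case is that $A$ is the normal cone operator $N_C$ of a compact convex set $C$, and $T=\Pi_D$ for a closed convex set $D$. Then (1.1) becomes
$$x_n=\Pi_Cq_n,\qquad Jq_{n+1}=\alpha_nJu_n+(1-\alpha_n)\bigl(\beta_nJx_n+(1-\beta_n)J\Pi_Dx_n\bigr).\tag{1.2}$$
The composition $\Pi_C\Pi_D$ has a fixed point whether or not $C$ meets $D$.

Several results suggest that this should suffice. In Hilbert spaces, Cheney and Goldstein [6] proved convergence of alternating projections in this situation. Bauschke, Combettes and Reich [7] treated two resolvents without a common zero. The Hilbert space version of (1.2) is an anchored gradient-projection method, of the kind studied by Xu [8], and it converges. For entropy projections, Gietl and Reffel [9] proved that the even and odd iterates of proportional fitting converge even for incompatible marginals. Bauschke, Combettes and Noll [10] obtained convergence for a different scheme, which alternates left and right proximity operators of a jointly convex Bregman distance.

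We prove two results in the opposite direction. First, the anchor can itself destroy convergence. This happens whenever $E$ has a non-Euclidean three-dimensional subspace whose norm is $C^2$ on some nonempty open set (Theorem 3.1). Second, in $\ell_p^{2m+1}$ with $p\neq2$, every Lipschitz self-mapping of a compact convex subset of $\mathbb R^m$ is conjugate to a restriction of some $\Pi_C\Pi_D$, and the conjugacy respects the averages in (1.2) (Theorem 3.4).

The closest earlier counterexamples that we know concern other methods. Cominetti, Roshchina and Williamson [11] found three convex sets in Euclidean $\mathbb R^3$ whose under-relaxed projection cycles oscillate as the relaxation parameter vanishes. Theorem 3.1 shares with their example the idea of altering a cylinder at infinitely many scales. Bolte and Pauwels [12] obtained divergent Bregman gradient sequences from a specially constructed Legendre function. Here there are only two sets, and the norm is given in advance.

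Section 2 collects the tools. Section 3 proves the two theorems and derives a characterization of Hilbert spaces and a complexity lower bound. Section 4 gives examples.

## 2 Preliminaries

Throughout, $E$ is real, uniformly convex and uniformly smooth, and convex sets are nonempty. A subspace is Euclidean if its norm comes from an inner product. We write $|\cdot|$ for the Euclidean norm of $\mathbb R^m$. We use two standard facts.

- (p1) $J$ is a homogeneous, strictly monotone homeomorphism of $E$ onto $E^*$.
- (p2) If $X\subset E$ is a finite-dimensional subspace, then $q\mapsto Jq|_X$ maps $E$ continuously onto $X^*$. On $X$ it is the duality mapping of $X$, that is, the derivative of $\frac12\|\cdot\|^2$.

Thus, if $C,D\subset X$, the sequence $\{x_n\}$ in (1.2) depends only on the restrictions to $X$ of the functionals involved.

**Lemma 2.1** [13, 14] *Let $C\subset E$ be closed and convex, $q\in E$ and $x\in C$. Then:*

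1. *$x=\Pi_Cq$ if and only if $\langle z-x,Jx-Jq\rangle\ge0$ for all $z\in C$;*
2. *$\phi(z,\Pi_Cq)+\phi(\Pi_Cq,q)\le\phi(z,q)$ for all $z\in C$.*

In particular, $\Pi_C:E\to E$ is relatively nonexpansive, and it is the resolvent of $N_C$ for every $r>0$.

**Lemma 2.2** [4, Theorem 3.1] *Let $A$ be maximal monotone, and let $T$ be a relatively nonexpansive mapping into $E$, defined on a closed convex set containing the domain of $A$. If $\Omega=\operatorname{Fix}(T)\cap A^{-1}0\neq\emptyset$ and (c1)-(c4) hold, then the sequence $\{x_n\}$ in (1.1) converges strongly to $\Pi_\Omega u$.*

**Lemma 2.3** [15] *Let $a_n\ge0$ and $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n$, where $\alpha_n\in(0,1)$, $\sum_n\alpha_n=\infty$ and $\limsup_n b_n\le0$. Then $a_n\to0$.*

The next result is due to Chen and Deng. It sharpens a bound of Hirsch, Papadimitriou and Vavasis [16].

**Lemma 2.4** [17] *For each $m\ge2$ there are $L,c>0$ such that the following holds for all small $\varepsilon>0$. A deterministic algorithm that uses function values to find a point $z$ with $|z-Fz|\le\varepsilon$, for every $L$-Lipschitz $F:[0,1]^m\to[0,1]^m$, needs at least $c\varepsilon^{1-m}$ evaluations in the worst case.*

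The last lemma isolates the non-Euclidean feature that we need.

**Lemma 2.5** *Let $X\subset E$ be a non-Euclidean three-dimensional subspace whose norm is $C^2$ on a nonempty open subset of $X$. Then there is a point $\hat x\in X$ near which $f=\frac12\|\cdot\|^2$ is $C^2$ on $X$, with positive definite Hessian $H$ at $\hat x$, and there is a basis $v,k,e$ of $X$ such that*
$$\|v\|=1,\qquad \langle k,Jv\rangle=\langle e,Jv\rangle=\langle k,J\hat x\rangle=0,\qquad \langle e,J\hat x\rangle=1,$$
$$H(v,v)=a,\qquad H(k,k)=-H(v,k)=b,\qquad a>b>0 .$$

*Proof* We work in $X$. Since $J$ is an open mapping, Sard's theorem gives a nonempty open set $O\not\ni0$ on which $f$ is $C^2$ and its Hessian $H_x$ is invertible. The group of linear isometries of $X$ is compact, so it preserves an inner product. Use this inner product to identify $X$ and $X^*$ with $\mathbb R^3$.

Suppose that $Jx$, $H_xv$ and $Jv$ are linearly dependent for all $x\in O$ and $v\in X$. The linear mapping $R_xv=Jx\times H_xv$ then satisfies $\langle R_xv,Jv\rangle=0$ for all $v$. Hence $\exp(tR_x)$ preserves $f$, so $R_x$ is skew-symmetric. Homogeneity gives $H_xx=Jx$, and therefore $\ker R_x=\mathbb Rx$. Thus $R_x$ is a nonzero multiple of $v\mapsto x\times v$.

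It follows that $\langle x\times v,Jv\rangle=0$ for all $x\in O$, so $v\times Jv=0$. The gradient of $f$ is therefore radial, and $X$ is Euclidean, a contradiction.

Choose $\hat x\in O$ and a unit vector $v$ such that $J\hat x$, $Hv$ and $Jv$ are independent. A nonzero $k\in\ker Jv\cap\ker J\hat x$ has $H(v,k)\ne0$. Multiply it by a real scalar so that $H(k,k)=-H(v,k)>0$. Choose $e\in\ker Jv$ with $\langle e,J\hat x\rangle=1$. These three vectors form a basis, and $a-b=H(v+k,v+k)>0$. $\square$

## 3 Divergence and universality theorems

We begin with divergence caused by the anchor. Every sequence in $(0,1)$ satisfying (c2) is bounded above by some $\theta<1$, so the theorem covers all weights admitted in Lemma 2.2.

**Theorem 3.1** *Suppose that $E$ has a non-Euclidean three-dimensional subspace $X$ whose norm is $C^2$ on a nonempty open subset of $X$. Let $\{\alpha_n\}\subset(0,1)$ satisfy (c1), and let $0<\theta<1$. Then there are a line $D\subset X$, a compact convex set $C\subset X$ disjoint from $D$, and a nonempty open set $U\subset E$ such that $\Gamma=\operatorname{Fix}(\Pi_C\Pi_D)$ is a nondegenerate arc and the following hold for every $q_1\in E$ and every $\{\beta_n\}\subset[0,\theta]$.*

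1. *If each $\alpha_n$ in (1.2) is replaced by $0$, then $\{x_n\}$ converges to a point of $\Gamma$ at a geometric rate.*
2. *With the given $\{\alpha_n\}$, if $u_n\in U$ for all large $n$, then the set of cluster points of $\{x_n\}$ is all of $\Gamma$.*

*Proof* Take the data of Lemma 2.5. Write points of $X$ as $x(t,s,h)=\hat x+tv+sk+he$, and put
$$\xi(x)=\langle v,Jx\rangle,\qquad g(x)=\langle k,Jx\rangle,\qquad \mu(x)=\langle e,Jx\rangle .$$
Let $D=\mathbb Rv$. By Lemma 2.1, $\Pi_Dx=\xi(x)v$. Hence the values of $J\Pi_Dx$ at $v,k,e$ are $\xi(x),0,0$.

*Step 1. A family of convex sets.* Let $\varepsilon>0$ be small and put $\tau=1+\varepsilon$. Let $\gamma$ be the local solution of
$$\gamma'(s)=-\frac{g}{\mu}\bigl(x(\tau s,s,\gamma(s))\bigr),\qquad\gamma(0)=0.\tag{3.1}$$
It is $C^2$, with $\gamma'(0)=0$ and $\gamma''(0)=-H(k,\tau v+k)=b\varepsilon$. Choose $\delta\in(0,\varepsilon)$ such that $0<\gamma''\le2b\varepsilon$ on $[-2\delta,2\delta]$.

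In this proof, $o(1)$ denotes a quantity whose absolute value is bounded by a function of $\varepsilon$ alone that tends to zero with $\varepsilon$. We fix $\varepsilon$ small enough for the finitely many estimates below. The choice depends only on $\theta$ and the data of Lemma 2.5.

Let $\mathcal K$ be the set of convex $\varepsilon$-Lipschitz functions $\chi:\mathbb R\to[0,\infty)$ with $\chi(0)=0$. It is compact and metrizable under locally uniform convergence. Put $\sigma=\tau s-t$ and
$$C_\chi=\{x(t,s,h):\ |t|\le\delta,\ |s|\le2\delta,\ \gamma(s)+\chi(\sigma)\le h\le\delta\}.$$
On the indicated rectangle we have $0\le\gamma(s)+\chi(\sigma)<\delta$. The set $C_\chi$ is compact and convex, and it depends continuously on $\chi$ in the Hausdorff metric. It misses $D$, since $\mu=1+o(1)$ on $C_\chi$ and $\mu=0$ on $D$.

Call the part of $C_\chi$ where $h=\gamma(s)+\chi(\sigma)$ its *floor*. Every floor contains the arc
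$$\Gamma=\{x(t,t/\tau,\gamma(t/\tau)):|t|\le\delta\}.$$
By (3.1), the function $R=g+\mu\gamma'(s)$ vanishes on $\Gamma$.

For two points of the floor, let $\Delta$ denote differences and put $d=|\Delta t|+|\Delta s|$. Each of $\Delta h$, $\Delta\gamma'$ and $\Delta(\mu\gamma')$ is $o(1)d$. Continuity of the Hessian therefore gives
$$\Delta\xi=a\Delta t-b\Delta s+o(1)d,\qquad \Delta R=b(\Delta s-\Delta t)+o(1)d.\tag{3.2}$$
Comparing a point of the floor with the point of $\Gamma$ that has the same $t$, we obtain
$$R=(b+o(1))\sigma\quad\text{on the floor}.\tag{3.3}$$
Since $H$ is positive definite, (3.2) also gives a constant $c>0$, independent of $\varepsilon$, such that
$$\Delta t\,\Delta\xi+\Delta s\,\Delta R\ge cd^2.\tag{3.4}$$

*Step 2. Every orbit approaches $\Gamma$.* Let $B$ be the compact box of all $w\in X^*$ with
$$|\langle v,w\rangle-\xi(\hat x)-3|\le1,\qquad|\langle k,w\rangle+7|\le1,\qquad|\langle e,w\rangle|\le1 .$$
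By (p2), the set $U=\{u\in E:Ju|_X\in\operatorname{int}B\}$ is nonempty and open.

An *orbit from time $N$* is a sequence $\{x_n\}_{n\ge N}$ generated by (1.2) with $C=C_\chi$, from any $x_N\in C_\chi$, with any $\beta_n\in[0,\theta]$ and any $w_n=Ju_n|_X\in B$. We write $t_n,\xi_n,R_n,\dots$ for values at $x_n$. Put
$$\theta_n=(1-\alpha_n)\beta_n,\qquad \Phi_n=\langle v,w_n\rangle-\xi_n,\qquad\Psi_n=\langle k+\gamma'(s_{n+1})e,w_n\rangle .$$
The choice of $B$ ensures that
$$1\le\Phi_n\le5,\qquad|\Psi_n|\le9,\qquad\Phi_n+\Psi_n/\tau\le-1.\tag{3.5}$$

By Lemma 2.1, $x_{n+1}$ minimizes the linear functional $Jx_{n+1}-Jq_{n+1}$ over $C_\chi$. The values of this functional at $v,k,e$ are
$$\xi_{n+1}-\xi_n-\alpha_n\Phi_n,\qquad g_{n+1}-\theta_ng_n-\alpha_n\langle k,w_n\rangle,\qquad \rho_n:=\mu_{n+1}-\theta_n\mu_n-\alpha_n\langle e,w_n\rangle .$$
For large $n$ we have $\rho_n\ge(1-\theta)/2$, so the orbit eventually lies on the floor. From now on we consider only such $n$.

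The optimality conditions in $(t,s)$ give
$$\eta_n\in\partial\chi(\sigma_{n+1}),\qquad \nu_n\in N_{[-\delta,\delta]}(t_{n+1}),\qquad \nu_n'\in N_{[-2\delta,2\delta]}(s_{n+1})$$
such that
$$\xi_{n+1}-\xi_n=\alpha_n\Phi_n+\rho_n\eta_n-\nu_n,\tag{3.6}$$
$$R_{n+1}+\tau\rho_n\eta_n+\nu_n'=\theta_nR_n+\theta_n\mu_n\bigl(\gamma'(s_{n+1})-\gamma'(s_n)\bigr)+\alpha_n\Psi_n.\tag{3.7}$$
If $\sigma_{n+1}\neq0$, each term on the left of (3.7) is zero or has the sign of $\sigma_{n+1}$. This follows from (3.3), from $\eta_n\sigma_{n+1}\ge\chi(\sigma_{n+1})\geq 0$, and from the fact that $\sigma$ has the sign of $s$ when $|s|=2\delta$. If $\sigma_{n+1}=0$, then $R_{n+1}=\nu_n'=0$. Hence, with $d_n=|t_{n+1}-t_n|+|s_{n+1}-s_n|$,
$$|R_{n+1}|+\rho_n|\eta_n|\le\theta|R_n|+o(1)d_n+9\alpha_n.\tag{3.8}$$
Since $\nu_n(t_{n+1}-t_n)\ge0$, it follows from (3.4), (3.6) and (3.8) that
$$cd_n\le5\alpha_n+\rho_n|\eta_n|+|R_{n+1}|+|R_n|\le14\alpha_n+2|R_n|+o(1)d_n .$$
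Absorb the last term and substitute in (3.8). With $M$ independent of $\varepsilon$, we obtain
$$d_n\le M(|R_n|+\alpha_n),\qquad |R_{n+1}|+\rho_n|\eta_n|\le\frac{1+\theta}2|R_n|+10\alpha_n.\tag{3.9}$$
Thus $R_n$, $\sigma_n$, $\eta_n$ and $d_n$ all tend to zero.

The same computation applies when all $\alpha_n$ are zero. In that case every step ends on the floor, and (3.9) holds for every step that starts there. So $R_n$ and $d_n$ decay geometrically, which proves (1) for every $\chi\in\mathcal K$. Taking also $\beta_n=0$, we see from (3.9) that $\operatorname{Fix}(\Pi_{C_\chi}\Pi_D)=\Gamma$.

*Step 3. The direction of motion along $\Gamma$.* We consider two kinds of functions $\chi$.

Case 1. Suppose that $\chi$ vanishes near $0$. Then $\eta_n=0$ for large $n$. If $t_n<\delta$ for all large $n$, then $\nu_n\le0$, and (3.5) and (3.6) give $\xi_{n+1}-\xi_n\ge\alpha_n$. This contradicts (c1), since $\xi$ is bounded on $C_\chi$. Hence every orbit has $t_n=\delta$ infinitely often.

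Case 2. Suppose that $\chi\ge\kappa|\cdot|$ for some $\kappa>0$. Every subgradient of $\chi$ at a nonzero point has modulus at least $\kappa$. Since $\eta_n\to0$, we have $\sigma_n=0$ for large $n$. For these $n$ we have $R_n=\nu'_n=0$ and $s_n=t_n/\tau$. Eliminating $\rho_n\eta_n$ from (3.6) and (3.7), and using (3.2), we get
$$(a-b+o(1))(t_{n+1}-t_n)=\alpha_n(\Phi_n+\Psi_n/\tau)-\nu_n .$$
If $t_n>-\delta$ for all large $n$, then $\nu_n\ge0$. By (3.5), it follows that $t_{n+1}-t_n\le-\alpha_n/(2(a-b))$, again contradicting (c1). Hence every orbit has $t_n=-\delta$ infinitely often.

*Step 4. The choice of $\chi$.* For $N\ge1$ and each sign, let $\mathcal F_N^\pm$ be the set of $\chi\in\mathcal K$ that admit an orbit from time $N$ with
$$\pm t_n\le\delta-\delta/N\quad\text{for all }n\ge N .$$
The unique minimizer of $\frac12\|\cdot\|^2-w$ over $C_\chi$ is continuous in $(\chi,w)\in\mathcal K\times X^*$. Moreover, $x_N$, $\beta_n$ and $w_n$ range over fixed compact sets. A diagonal argument therefore shows that $\mathcal F_N^\pm$ is closed.

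Let $\chi\in\mathcal K$ and $0<\kappa<\varepsilon$. The functions $\max\{\chi-\kappa,0\}$ and $\max\{\chi,\kappa|\cdot|\}$ belong to $\mathcal K$ and tend to $\chi$ as $\kappa\to0$. By Case 1, the first is not in $\mathcal F_N^+$. By Case 2, the second is not in $\mathcal F_N^-$. Thus all the sets $\mathcal F_N^\pm$ are nowhere dense.

By Baire's theorem, some $\chi$ lies in none of them. Put $C=C_\chi$. A sequence as in (2) is an orbit from every sufficiently large time $N$. Hence $\limsup_n t_n=\delta$ and $\liminf_n t_n=-\delta$. Since $d_n\to0$ and $\sigma_n\to0$, its cluster set is exactly $\Gamma$. $\square$

**Remark 1** Theorem 3.1 applies to every $L_p$ space of dimension at least three with $1<p<\infty$ and $p\ne2$. Indeed, such a space contains $\ell_p^3$, whose norm is smooth off the coordinate planes. The line $D$ may be replaced by a segment containing $\Pi_D(C)$. Part (2) covers constant anchors in $U$, as well as all their perturbations allowed by (c3).

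We next give the positive cases. The Hilbert space case is of a known type (compare [8]), and we include a proof for the present parameters.

**Proposition 3.2** *Let $C$ be compact and convex, let $D$ be closed and convex, and assume (c1)-(c3). The sequence $\{x_n\}$ in (1.2) converges if $E$ is a Hilbert space, or if $D$ is a point or a hyperplane.*

*Proof* Put $\lambda_n=(1-\alpha_n)(1-\beta_n)$. Then $\lambda:=\inf_n\lambda_n>0$.

Case 1. Suppose that $E$ is a Hilbert space. Let $\psi=\frac12\operatorname{dist}(\cdot,D)^2$ and $G=\nabla\psi=I-\Pi_D$. Let $S$ be the set of minimizers of $\psi$ on $C$, and put $z=\Pi_Su$. On $S$, the mapping $G$ is constant, equal to the least-norm element of $C-D$.

Since $\psi$ is convex and $G$ is $1$-Lipschitz, the point $x_n^+=\Pi_C(x_n-\lambda_nGx_n)$ satisfies
$$\psi(x_n^+)\le\psi(y)+\frac{\|y-x_n\|^2}{2\lambda_n}\qquad(y\in C).$$
Take $y=x_n+\tau(z-x_n)$ with $0<\tau<1$. As $x_{n+1}=x_n^++O(\alpha_n)$, we get
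$$\psi(x_{n+1})-\psi(z)\le(1-\tau)(\psi(x_n)-\psi(z))+\frac{\tau^2(\operatorname{diam}C)^2}{2\lambda}+O(\alpha_n).$$
Since $\tau$ is arbitrary, $\psi(x_n)\to\psi(z)$. Compactness then gives $\operatorname{dist}(x_n,S)\to0$.

Put $y_n=\beta_n(x_n-z)+(1-\beta_n)(\Pi_Dx_n-\Pi_Dz)$. Then $\|y_n\|\le\|x_n-z\|$ and $y_n-(x_n-z)\to0$, so $\limsup_n\langle y_n,u_n-z\rangle\le0$. Because $z=\Pi_C(z-\lambda_nGz)$, we have
$$\|x_{n+1}-z\|\le\|(1-\alpha_n)y_n+\alpha_n(u_n-z)\|.$$
Squaring and applying Lemma 2.3 gives $x_n\to z$.

Case 2. Suppose that $D=\{y\}$, and put $z=\Pi_Cy$. Lemma 2.1, applied at $x_{n+1}$ and at $z$, gives
$$\langle x_{n+1}-z,Jx_{n+1}-Jz\rangle\le\beta_n\langle x_{n+1}-z,Jx_n-Jz\rangle+O(\alpha_n).$$
Apply the identity $2\langle x'-z,Jx-Jz\rangle=\phi(x',z)+\phi(z,x)-\phi(x',x)$ to both sides. It follows that $\phi(z,x_{n+1})\le\beta_n\phi(z,x_n)+O(\alpha_n)$. Hence $x_n\to z$.

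Case 3. Suppose that $D$ is a hyperplane. By Lemma 2.2, we may assume that it misses $C$. Choose $w\in E^*$ that is constant on $D$ and takes larger values on $C$. Lemma 2.1 and (p1) give $Jx-J\Pi_Dx=c(x)w$ for $x\in C$, with $c$ continuous and positive. Hence
$$x_{n+1}=\bigl(J+\lambda_nc(x_n)(N_C+w)\bigr)^{-1}\bigl(\alpha_nJu_n+(1-\alpha_n)Jx_n\bigr).$$
This is (1.1) with $T=I$ and $A=N_C+w$, and (c4) holds. The zeros of $A$ are the minimizers of $w$ on $C$, so Lemma 2.2 applies. $\square$

**Corollary 3.3** *Suppose that the norm of $E$ is $C^2$ on some nonempty open set. Fix any $\{\alpha_n\}$ and $\{\beta_n\}$ satisfying (c1) and (c2). The following are equivalent.*

1. *The sequence $\{x_n\}$ in (1.2) converges for every compact convex $C$, every closed affine subspace $D$, every $q_1$ and every convergent $\{u_n\}$.*
2. *$E$ is a Hilbert space or $\dim E\le2$.*

*Proof* Proposition 3.2, together with Lemma 2.2 for $D=E$, shows that (2) implies (1). If (2) fails, the parallelogram law fails on some plane in $E$. Enlarge this plane to a three-dimensional subspace that meets the given open set, and apply Theorem 3.1. $\square$

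The set $C$ in Theorem 3.1 depends on the weights. In $L_p$ spaces there is an obstruction that does not depend on them.

**Theorem 3.4** *Let $1<p<\infty$, $p\neq2$ and $m\ge1$, and suppose that $E$ contains $\ell_p^{2m+1}$ isometrically. Let $K\subset\mathbb R^m$ be compact and convex, and let $L>0$. There are an $m$-dimensional compact convex set $C\subset E$ and a bi-Lipschitz embedding $\iota:K\to C$ with the following property. For every $L$-Lipschitz $F:K\to K$ there is a compact convex set $D$, disjoint from $C$, such that*
$$\Pi_C\Pi_D\,\iota(z)=\iota(Fz)\qquad(z\in K).$$
*More generally, if $\alpha_n,\beta_n\in[0,1]$, $q_1=\iota(z_1)$ and $u_n=\iota(w_n)$, then (1.2) gives $x_n=\iota(z_n)$, where*
$$z_{n+1}=\alpha_nw_n+(1-\alpha_n)\bigl(\beta_nz_n+(1-\beta_n)Fz_n\bigr).\tag{3.10}$$

*Proof* We work in $X=\ell_p^{2m+1}=\mathbb R\times\mathbb R^m\times\mathbb R^m$.

*Step 1. Two points with very different Hessians.* Let $\lambda>1$ be large, let $\eta>0$ be small, and put
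$$c=\lambda^{2/(p-2)},\qquad \hat x=(1,\eta\mathbf 1,c\eta\mathbf 1),\qquad\hat y=(-1,c\eta\mathbf 1,\eta\mathbf 1),$$
where $\mathbf 1=(1,\dots,1)$. Put $\kappa=(p-1)\eta^{p-2}$, $f=\|\cdot\|^2/(2\kappa)$ and $jq=\kappa^{-1}Jq|_X$. For sets in $X$, we may replace $J$ by $j$ in (1.2) and in Lemma 2.1(1).

The function $f$ is $C^\infty$ on $X$ near $\hat x$ and $\hat y$. Its Hessian $H_x$ satisfies
$$\kappa H_x(z,z)=(p-1)\|x\|^{2-p}\sum_i|x_i|^{p-2}z_i^2+(2-p)\|x\|^{-2}\langle z,Jx\rangle^2.\tag{3.11}$$
Write $P=H_{\hat x}$, $Q=H_{\hat y}$ and $W=\ker(j\hat x-j\hat y)$.

A vector $z\in W$ is determined by its last two blocks $(a,b)\in\mathbb R^m\times\mathbb R^m$. For fixed $\lambda$, its first coordinate and the numbers $\langle z,J\hat x\rangle$ and $\langle z,J\hat y\rangle$ are all $O(\eta^{p-1})(|a|+|b|)$. Their contributions to $P(z,z)$ and $Q(z,z)$ in (3.11) are thus $O(\eta^p)(|a|+|b|)^2$. Consequently, as $\eta\to0$,
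$$P(z,z)\to|a|^2+\lambda^2|b|^2,\qquad Q(z,z)\to\lambda^2|a|^2+|b|^2 .$$

Define $V:\mathbb R^m\to W$ by letting $Vt$ have last blocks $(t,t/\lambda)$. For the limiting forms, we have $V^*PV=2I$ and
$$t:=V^*Pz=a+\lambda b,\qquad\zeta:=V^*Qz=\lambda^2a+b/\lambda .$$
Solving gives $a=(\lambda^2\zeta-t)/(\lambda^4-1)$ and $b=(t-a)/\lambda$. Therefore
$$\lambda^2|a|^2+|b|^2=O(\lambda^{-2})(|t|^2+|\zeta|^2).$$
We can thus fix $\lambda$ large, and then $\eta$ small, so that $\|\hat x\|=\|\hat y\|<2$, $I<V^*PV<3I$, and
$$2(1+9L^2)\,Q(z,z)<|V^*Pz|^2+|V^*Qz|^2\qquad(0\ne z\in W).\tag{3.12}$$

*Step 2. An envelope.* Put $x(t)=\hat x+Vt$. For small $t,\zeta\in\mathbb R^m$, consider the following $2m+1$ equations for $y\in X$:
$$\begin{aligned}
f(y)-f(\hat y)-\langle y-\hat y,jx(t)\rangle+\tfrac12|t|^2&=0,\\
V^*H_{x(t)}(y-\hat y)&=t,\\
V^*(jy-j\hat y)&=\zeta .
\end{aligned}\tag{3.13}$$
They hold at $(t,\zeta,y)=(0,0,\hat y)$. Their derivative in $y$ at that point is
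$$z\mapsto(\langle z,j\hat y-j\hat x\rangle,V^*Pz,V^*Qz).$$
It is injective by (3.12), and hence bijective. The implicit function theorem gives a smooth solution $y(\omega)$ near $\omega=(t,\zeta)=0$.

Put $G(\omega)=jx(t)-jy(\omega)$. Differentiate the first equation of (3.13) and use the second. This gives
$$\langle y'(\omega)\Delta,G(\omega)\rangle=0\qquad\text{for every }\Delta=(\Delta t,\Delta\zeta).\tag{3.14}$$
In particular, $z=y'(0)\Delta$ lies in $W$. Differentiating the other two equations at $0$ gives $V^*Pz=\Delta t$ and $V^*Qz=\Delta\zeta$. Hence
$$\langle z,G'(0)\Delta\rangle=P(z,V\Delta t)-Q(z,z)=|\Delta t|^2-Q(z,z).$$

Let $\omega$ and $\omega+\Delta$ lie in a small ball $\mathcal B$ about $0$. By (3.14),
$$\begin{aligned}
\langle y(\omega+\Delta)-y(\omega),G(\omega)\rangle
&=\int_0^1\langle y'(\omega+s\Delta)\Delta,\ G(\omega)-G(\omega+s\Delta)\rangle\,ds\\
&=-\tfrac12\bigl(|\Delta t|^2-Q(z,z)\bigr)+o(1)|\Delta|^2,
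\end{aligned}$$
where $o(1)$ tends uniformly to zero with the radius of $\mathcal B$. If $|\Delta\zeta|\le3L|\Delta t|$, then (3.12) gives $Q(z,z)\le\frac12|\Delta t|^2$, and $|\Delta|^2\le(1+9L^2)|\Delta t|^2$. We may therefore fix $\mathcal B$ so that
$$\langle y(\omega+\Delta)-y(\omega),G(\omega)\rangle\le0\quad\text{if }\omega,\omega+\Delta\in\mathcal B\text{ and }|\Delta\zeta|\le3L|\Delta t|.\tag{3.15}$$

*Step 3. The two sets.* The mapping $\Xi(t)=V^*(jx(t)-j\hat x)$ has derivative $V^*PV$ at $0$. On a small closed ball $B$ about $0$, it is therefore $3$-Lipschitz and has a Lipschitz inverse. Moreover, $\Xi(B)\supset\delta K$ for all small $\delta>0$.

Choose $B$ and $\delta$ so small that $B\times\delta K\subset\mathcal B$. Require also that $x(B)$ and $y(B\times\delta K)$ lie in disjoint balls about $\hat x$ and $\hat y$, both inside the ball of radius $2$ about the origin. Define
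$$C=x(B),\qquad\iota(z)=x(\Xi^{-1}(\delta z)).$$
None of these choices depends on $F$.

Let $\pi_K$ be the Euclidean projection onto $K$. Given $F$, put
$$\zeta(t)=\delta F\bigl(\pi_K(\Xi(t)/\delta)\bigr),\qquad D=\operatorname{conv}\{y(t,\zeta(t)):t\in B\}.$$
The set $D$ is compact and disjoint from $C$. Since $\zeta$ is $3L$-Lipschitz, (3.15) and Lemma 2.1 give
$$\Pi_Dx(t)=y(t,\zeta(t))\qquad(t\in B).\tag{3.16}$$

For $q\in E$, put $Z(q)=\delta^{-1}V^*(jq-j\hat x)$. This is an affine function of $Jq$, and $Z(\iota(z))=z$. If $Z(q)=z\in K$, then $j\iota(z)-jq$ vanishes on $C-C$, so
$$\Pi_Cq=\iota(Z(q)).\tag{3.17}$$
Since $V$ takes values in $W$, we have $V^*j\hat x=V^*j\hat y$. The last equation of (3.13), together with (3.16), now gives
$$Z(\Pi_Dx)=F(\pi_KZ(x))\qquad(x\in C).\tag{3.18}$$
Applying $Z$ to $q_{n+1}$ in (1.2), and using (3.17) and (3.18), proves (3.10) by induction. The first assertion is the case $\alpha_1=\beta_1=0$. $\square$

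Method (1.2) evaluates $\Pi_D$ only at points of $C$. We obtain a lower bound for all deterministic methods with this access to $D$.

**Corollary 3.5** *Let $E$ and $p$ be as in Theorem 3.4, with $m\ge2$. There are $c>0$ and a compact convex set $C$ in the ball of radius $2$ such that the following holds for all small $\varepsilon>0$. Suppose that a deterministic algorithm knows $C$, learns about $D$ only by evaluating $\Pi_D$ at points of $C$, and returns $x\in C$ with*
$$\|x-\Pi_C\Pi_Dx\|\le\varepsilon$$
*for every compact convex $D$ in that ball. Then it needs at least $c\varepsilon^{1-m}$ evaluations for some $D$.*

*In particular, in an infinite-dimensional $L_p$ space with $p\ne2$, no such method has a bound polynomial in $1/\varepsilon$ for all compact convex pairs in the ball of radius $2$.*

*Proof* Apply Theorem 3.4 with $K=[0,1]^m$ and with $L$ from Lemma 2.4. By (3.16), each evaluation of $\Pi_D$ on $C$ can be simulated by one evaluation of $F$.

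For the returned point $x$, put $z=\pi_KZ(x)$. By (3.17) and (3.18), $Z(\Pi_C\Pi_Dx)=Fz$. If $M$ is the Lipschitz constant of $Z$ on $C$, then
$$|z-Fz|\le|Z(x)-Fz|\le M\varepsilon .$$
Lemma 2.4 gives the bound. An infinite-dimensional $L_p$ space contains $\ell_p^{2m+1}$ for every $m$, which proves the last assertion. $\square$

**Remark 2** The superpolynomial bound needs both the non-Hilbert norm and the absence of a common point. In a Hilbert space, Halpern's iteration for the nonexpansive mapping $\Pi_C\Pi_D$ needs $O(1/\varepsilon)$ evaluations in every dimension [18]. In $L_p$, suppose that $C\cap D\neq\emptyset$. Sum Lemma 2.1(2) along the alternating projections, and use the estimate $\phi(x,y)\ge c\|x-y\|^{\max\{2,p\}}$ on bounded sets [13]. This shows that $O(\varepsilon^{-\max\{2,p\}})$ evaluations suffice.

## 4 Examples

We give two instances of Theorem 3.4. In both, $1<p<\infty$ and $p\ne2$.

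**Example 4.1** Take $K=[0,1]$ and the tent mapping $Fz=1-|2z-1|$. We obtain a segment $C$ and a compact convex set $D$ in $\ell_p^3$ such that $\Pi_C\Pi_D$ has periodic orbits of every period.

Dimension three is the least possible, because in a plane there is no orbit of period two. To see this, suppose that $\dim E=2$, $x_1\neq x_2$ and
$$y_1=\Pi_Dx_1,\qquad x_2=\Pi_Cy_1,\qquad y_2=\Pi_Dx_2,\qquad x_1=\Pi_Cy_2 .$$
Put $a=x_2-x_1$ and $b=y_2-y_1$. Both are nonzero. Lemma 2.1 and (p1) give
$$\langle a,Jy_2\rangle\le\langle a,Jx_1\rangle<\langle a,Jx_2\rangle\le\langle a,Jy_1\rangle,$$
$$\langle b,Jx_1\rangle\le\langle b,Jy_1\rangle<\langle b,Jy_2\rangle\le\langle b,Jx_2\rangle .$$
Thus $Jx_2-Jx_1$ has the same sign at $a$ and $b$, whereas $Jy_2-Jy_1$ has opposite signs there. Hence $a$ and $b$ form a basis.

By the same inequalities and the Poincaré-Miranda theorem, there are $x\in[x_1,x_2]$ and $y\in[y_1,y_2]$ such that $Jx-Jy$ vanishes at both $a$ and $b$. Then $x=y\in C\cap D$. Summing Lemma 2.1(2) around the cycle gives $x_1=y_1=x_2$, a contradiction.

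**Example 4.2** A single pair of sets in $\ell_p^5$ defeats all weights satisfying (c1) and (c2). Let $K$ be the closed unit disc in $\mathbb C$, and put
$$Fz=\pi_K((1+i)z).$$
Its only fixed point is $0$. Near $0$ it is the spiral used by Chidume and Mutangadura [19] against Mann's iteration. Let $C$, $D$ and $\iota$ be given by Theorem 3.4. Fix any weights satisfying (c1) and (c2), and any anchors $u_n\in\iota(K)$. We claim that (1.2) converges for at most one starting point $q_1\in\iota(K)$.

For $0<\beta<1$, the mapping $z\mapsto\beta z+(1-\beta)Fz$ commutes with rotations. Its modulus at $|z|=r$ is
$$\bigl|\beta r+(1-\beta)e^{i\pi/4}\min\{\sqrt2\,r,1\}\bigr|,$$
which is strictly increasing in $r$. The mapping is therefore injective, so solutions of (3.10) with different starting points never meet.

By (c1) and (c2), a convergent solution tends to a fixed point of $F$, and hence to $0$. Suppose that two different solutions $\{z_n\}$ and $\{z_n'\}$ converge. Then for all large $n$,
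$$|z_{n+1}-z_{n+1}'|=(1-\alpha_n)\sqrt{1+(1-\beta_n)^2}\;|z_n-z_n'|>|z_n-z_n'|>0 .$$
This is impossible, and the claim follows.

**Remark 3** Two cases are not settled here. We do not know whether the local $C^2$ assumption can be removed from Theorem 3.1 and Corollary 3.3. We also do not know whether (1.2) always converges in a non-Euclidean plane when $D$ is an arbitrary closed convex set rather than an affine subspace.
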